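\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Global convergence at Polyak's rate and near-optimality of a heavy
ball method for high-dimensional Gaussian non-convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-convex functions obtained by adding a smooth stationary isotropic
Gaussian field to $\frac{\mu}{2}\|x\|^2$, for every field strength below the
threshold at which critical points proliferate. We apply the heavy ball method
with Polyak's step size and a momentum coefficient which decreases from
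Polyak's value as the last step gets longer. For every condition number, with
probability tending to one as the dimension grows, this method converges from
all initial conditions simultaneously. It obeys the same error bound as on
quadratics, up to an arbitrarily small increase of the convergence factor. In
the same limit, for each fixed number of gradient evaluations, its error when
started at the origin is within a factor $\sqrt2$ of the smallest error
achievable by any first-order method.
\end{abstract}

\section{Introduction}

Consider the minimization of a differentiable, possibly non-convex function
$f:\R^n\to\R$ by the heavy ball iteration
\begin{equation}\label{HB}
x_{t+1}=x_t-\alpha\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\qquad t=0,1,\ldots
\end{equation}
Suppose the Hessian at the minimizer $x^*$ has spectrum in $[m,L]$, $m>0$, and
let $\kappa=L/m$. Polyak~\cite{Polyak} showed that the constant parameters
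\[
\alpha_{\rm P}=\frac{4}{(\sqrt L+\sqrt m)^2},\qquad
\beta_{\rm P}=r_{\rm P}^2,\qquad\text{where }
r_{\rm P}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
give local convergence with the factor $r_{\rm P}$. For quadratic $f$ the
convergence is global, and the sharp error bound is
\begin{equation}\label{bound}
\|x_t-x^*\|\le (t+1)\rho^t\|x_0-x^*\|+t\rho^{t+1}\|x_{-1}-x^*\|
\end{equation}
with $\rho=r_{\rm P}$.

Ugrinovskii, Petersen and Shames~\cite{UPS} asked how much of this survives
without convexity. For functions with sector-bounded gradient, such as a
parabola with a sinusoidal perturbation, they proved global convergence with
Polyak's parameters when the sector ratio is below $3+2\sqrt2$. For wider
sectors they retuned the method, but its advantage over the gradient method
then fades; see also~\cite{GAG}. There are real obstacles to doing better.
Polyak's parameters can produce cycles on strongly convex
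functions~\cite{LRP}, and no constant tuning accelerates on that
class~\cite{GTD}. The globally convergent method of~\cite{C2M} needs convexity
and attains $r_{\rm P}$ only up to $\kappa=9+4\sqrt5$. On two standard
non-convex classes the gradient method is optimal in the worst case, exactly or
up to constants~\cite{RSI,YFL}. Accelerated rates for the heavy ball method
under the Polyak--\L ojasiewicz inequality are known locally~\cite{KW} or under
additional conditions on an averaged Hessian~\cite{WLWH}.

This paper shows that for \emph{typical} high-dimensional perturbations of a
parabola, the bound (\ref{bound}) survives for every $\kappa$. We use the
standard model of a random superposition of sinusoids.

\begin{assumption}\label{A}
$f(x)=\mu\left(\frac12\|x\|^2-V(x)\right)$, where $\mu>0$ and $V$ is a centered
Gaussian field on $\R^n$ with
\[
\E V(x)V(y)=\frac1n B(\|x-y\|^2),\qquad B(s)=\int e^{-as/2}\,\nu(da).
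\]
Here $\nu$ is a nonzero finite measure on $(0,\infty)$ with finite moments of
all orders, $\mu$ and $\nu$ do not depend on $n$, and
$r\triangleq2\sqrt{B''(0)}<1$.
\end{assumption}

As recalled in Section~\ref{S2}, the spectrum of $\nabla^2f(x^*)$ fills $[m,L]$
as $n\to\infty$, where
\begin{equation}\label{mL}
m=\mu(1-r)^2,\qquad L=\mu(1+r)^2.
\end{equation}
Thus $\alpha_{\rm P}=1/\mu$, $r_{\rm P}=r$, and every $\kappa>1$ occurs. We
analyze (\ref{HB}) with
\begin{equation}\label{par}
\alpha=\alpha_{\rm P},\qquad \beta_t=\beta(\|x_t-x_{t-1}\|^2),\qquad
\beta(s)\triangleq4B''(s).
\end{equation}
The function $\beta$ is decreasing and $\beta(0)=\beta_{\rm P}$. So the method
is time-invariant, has the same linearization at $x^*$ as Polyak's, and reduces
the momentum after long steps. It uses the law of $f$ only through $\mu$ and
$\beta$.

Our main result, Theorem~\ref{T1}, states that for any $\rho\in(r,1)$, with
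probability tending to one as $n\to\infty$, the bound (\ref{bound}) holds for
all $t$ and all initial conditions, including those chosen with full knowledge
of $f$. Theorem~\ref{T2} states that for fixed $t$ and $n\to\infty$, no
first-order method reduces the error of (\ref{HB}), (\ref{par}) started at the
origin by more than a factor $\sqrt2$.

Polyak's parameters are known to be asymptotically optimal on average for
random quadratics~\cite{SP}. On Gaussian landscapes, gradient methods started
independently of the landscape have deterministic high-dimensional
limits~\cite{BD}, and such limits were studied for momentum methods
in~\cite{SU}. The iteration (\ref{HB}), (\ref{par}) is of approximate message
passing (AMP) type, with the momentum as its Onsager correction, and the error
recursion in Theorem~\ref{T2}(a) is the analogue of those
in~\cite{Bolt,Sellke}. AMP theory follows one trajectory from an independent or
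spectral initialization; see~\cite{CFM} for a convergence proof of this kind.
It does not exclude cycles elsewhere in the state space, which is the issue in
global convergence. Huang and Sellke~\cite{HS} control all approximate critical
points of related spherical models and deduce fast mixing of low-temperature
Langevin dynamics, but this does not give a rate for (\ref{HB}). Our main tool
is a description of $V$ which holds on all subspaces of a fixed dimension at
once (Lemma~\ref{L.sec}). It supplies a Lyapunov function, and so plays the
role which the circle criterion plays in~\cite{UPS}. Finally, optimality of AMP
among first-order methods is known for the estimation of a planted
signal~\cite{CMW,MW}. In Theorem~\ref{T2} nothing is planted and the competing
method is an arbitrary measurable one.

\section{Background}\label{S2}

We first comment on Assumption~\ref{A}. By Schoenberg's theorem, the form of $B$
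covers, up to a constant term, all smooth stationary isotropic covariances which
are valid in every dimension. The assumption implies a mean-square sector
condition,
\[
\E\|\nabla f(x)-\nabla f(y)-\mu(x-y)\|^2\le(1+2/n)\,r^2\mu^2\|x-y\|^2,
\]
but no pointwise sector bound is assumed. The function $f$ is almost surely
non-convex, since the second derivative of $V$ along a line is unbounded in both
directions. Moreover, the spectral distribution of the Hessian at a fixed point
tends to the semicircle law on $[\mu(1-2r),\mu(1+2r)]$, so a positive fraction
of its eigenvalues are negative when $\kappa>9$. At $x^*$ the limit is instead
the semicircle law on $[m,L]$. This was predicted in~\cite{FLD} and proved
in~\cite[Theorem~1.1]{XZ}, where it is also shown that $x^*$ is the only
critical point with probability tending to one. For $r>1$ the expected number
of critical points is exponential in $n$~\cite{Fyo}. These facts explain
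(\ref{mL}) and the condition $r<1$; the proofs below do not use them.

The iterates do not depend on $\mu$, so in the proofs $\mu=1$, and the method
reads
\begin{equation}\label{it}
x_{t+1}=\nabla V(x_t)+\beta(\|x_t-x_{t-1}\|^2)(x_t-x_{t-1}).
\end{equation}
We write w.h.p.\ for `with probability tending to one as $n\to\infty$'.
Constants $C,c>0$ never depend on $n$. The orthogonal projections onto a
subspace $E$ and its complement are $P_E$ and $P_E^\perp$.

\subsection{The feature map}

Define
\[
k(s)=-2B'(s),\qquad k_0=k(0),\qquad h(s)=2(k_0-k(s)).
\]
Then $h'=\beta$, so $h$ is increasing, concave and bounded, and $h(s)\le r^2s$.
The kernel $k(\|x-y\|^2)$ is positive definite on every Euclidean space. Hence
there is a map $\phi$ from that space into a Hilbert space with
$\ip{\phi(x)}{\phi(y)}=k(\|x-y\|^2)$. It is smooth, and its derivatives are
bounded independently of the dimension. Expanding and differentiating the kernel
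gives
\begin{gather}
\|\phi(x)\|^2=k_0,\qquad \|\phi(x)-\phi(y)\|^2=h(\|x-y\|^2),\qquad
\|D\phi(x)v\|=r\|v\|,\label{phi1}\\
-D\phi(x)^*\phi(y)=\beta(\|x-y\|^2)(x-y).\label{phi2}
\end{gather}
Identity (\ref{phi2}) is the reason for the choice (\ref{par}). It also shows
that the momentum term has norm at most $r\sqrt{k_0}$. For a subspace $E$, let
$\mathcal K_E$ be the closed span of $\phi(E)$ and let $\Pi_E$ be the projection
onto it. The identities remain true for the restriction of $\phi$ to $E$.

\subsection{Probabilistic tools}

\begin{lemma}\label{L.der}
(a) For $R>0$, the variable
$S_R=\max_{0\le j\le3}\sup_{\|x\|\le R}\|D^jV(x)\|$ satisfies
$\mathbf P(S_R>C+u)\le Ce^{-cnu^2}$ for $u\ge0$.
(b) For each $\eta>0$ there is $C_\eta$ such that w.h.p.\
$\|\nabla V(x)\|\le C_\eta+\eta\|x\|$ for all $x\in\R^n$.
\end{lemma}

\emph{Proof: }
On $\|x\|\le R$, $\|v\|\le1$, the process $\partial_v^jV(x)$ has variance at most
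$C/n$, and its increments have variance at most $C\|(x,v)-(x',v')\|^2/n$. The
Sudakov--Fernique comparison with a linear process and the Borell--TIS
inequality~\cite{AT} give (a). The ball of radius $i\ge1$ is covered by $(3i)^n$
unit balls. By stationarity, $\|\nabla V\|$ exceeds $C+\eta i$ on it with
probability at most $C(3i)^ne^{-cn\eta^2i^2}$. For large $i_0$ the sum over the
integers $i\ge i_0$ tends to zero, which gives (b).
\hfill$\Box$

\medskip
We also need a result of Panchenko from spin glass theory. Let $\mathcal S_d$ be
the set of $n\times d$ matrices with orthonormal columns. Let $Q_1,Q_2,\ldots$
enumerate the finite products of the polynomials
$O\mapsto\sum_{i,l}a_ia_lO_{il}^p$, with $a\in\mathbf Q^d$ and $p\ge1$, scaled by
positive constants so that $Q_j(I)\le4^{-j}$. Let $X_j$ be independent centered
Gaussian fields on $\mathcal S_d$ with covariances $Q_j(W^TW')$. Put
$X=n^{3/8}\sum_j\tau_jX_j$, where the $\tau_j$ are independent and uniform on
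$[1,2]$.

\begin{lemma}[Symmetry of overlaps, \cite{PanBook,PanPotts,PanVec}]\label{L.pan}
Fix $d$. Let $\lambda_n$ be any probability measures on $\mathcal S_d$, and let
$H_n$ be continuous centered Gaussian fields on $\mathcal S_d$ with variance at
most $Cn$, independent of $X$. If $W,W'$ are independent samples from the random
probability measure proportional to $e^{H_n+X}d\lambda_n$, then $O=W^TW'$
satisfies $\E\|O-O^T\|\to0$.
\end{lemma}

This statement combines two facts. First, the perturbation $X$ enforces the
Ghirlanda--Guerra identities: for each $j$, $s\ge2$ and each bounded function
$\psi$ of the overlaps $O^{il}=W_i^TW_l$ of the first $s$ samples,
\[
\E_\tau[\psi\,Q_j(O^{1,s+1})]-\frac1s\E_\tau[\psi]\,\E_\tau[Q_j(O^{12})]
-\frac1s\sum_{l=2}^s\E_\tau[\psi\,Q_j(O^{1l})]\to0
\]
in mean, where $\E_\tau$ is conditional on $(\tau_j)$. The proof
in~\cite[Section~3.2]{PanBook} needs only that each $X_j$ has constant variance
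and that the logarithm of the normalizing constant has fluctuations
$O(\sqrt n)$. Both hold for any $\lambda_n$. Second, by the synchronization
theorem of~\cite{PanPotts,PanVec}, a limiting overlap array with constant
diagonal blocks which satisfies all these identities has almost surely symmetric
blocks. Lemma~\ref{L.pan} follows by passing to subsequences.

\subsection{$R$-convergence and first-order methods}

The $R$-factor of a sequence $x_t\to x^*$ is
$\limsup_t\|x_t-x^*\|^{1/t}$~\cite{OR}. If (\ref{bound}) holds with $\rho<1$ for
all initial conditions, then $x^*$ is globally asymptotically stable and every
trajectory has $R$-factor at most $\rho$.

\begin{definition}\label{D}
A \emph{first-order method} generates points $y_0,y_1,\ldots\in\R^n$, where $y_t$
is a Borel function of a random seed independent of $f$ and of
$(f(y_j),\nabla f(y_j))_{j<t}$. These functions may depend on $n$, $\mu$ and $B$.
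\end{definition}

\section{Global convergence analysis}

\begin{theorem}\label{T1}
Let Assumption~\ref{A} hold and let $\rho\in(r,1)$. With probability tending to
one as $n\to\infty$, the function $f$ has a global minimizer $x^*$ which is its
only critical point, and the method (\ref{HB}), (\ref{par}) satisfies
(\ref{bound}) for all $x_{-1},x_0\in\R^n$ and all $t\ge0$.
\end{theorem}

\begin{remark}
For a quadratic, write an eigenvalue in $[m,L]$ as $\mu|1-re^{i\theta}|^2$. The
characteristic polynomial of Polyak's method then factors as
$(z-re^{i\theta})(z-re^{-i\theta})$, so the method is a cascade of two
contractions. The proof finds a nonlinear version of this cascade along every
trajectory. \hfill$\blacksquare$
\end{remark}

\subsection{A comparison inequality}

Fix $d$ and a functional
$\ell(g)=\sum_{i=1}^N\left(\pi_ig(c_i)+\ip{b_i}{\nabla g(c_i)}\right)$ on
$C^1(\R^d)$, where $\pi_i\in\R$ and $b_i,c_i\in\R^d$. Let $G$ be a \emph{Gaussian
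embedding} of $\mathcal K_{\R^d}$ in $\R^n$. By this we mean that the vectors
$G\psi$ are centered and jointly Gaussian, with
$\E(G\psi)(G\psi')^T=\ip{\psi}{\psi'}I/n$. For $W\in\mathcal S_d$ let
\[
H_\ell(W)=\ell\big(c\mapsto V(Wc)\big),\qquad
\Lambda_\ell(W)=\ell\big(c\mapsto\ip{Wc}{G\phi(c)}\big).
\]
The field $\Lambda_\ell$ is linear in $W$. We compare the two fields by Guerra's
interpolation~\cite{Guerra}. The convexity on which that argument usually rests
is absent, and we use Lemma~\ref{L.pan} in its place. Synchronization was used
for non-convex models in a different way by Mourrat~\cite{Mourrat}.

\begin{lemma}\label{L.cmp}
For fixed $d$ and $\ell$, uniformly over nonzero finite measures $\lambda$ on
$\mathcal S_d$,
\[
\frac1n\E\log\int e^{nH_\ell}d\lambda\le
\frac1n\E\log\int e^{n\Lambda_\ell}d\lambda+o(1).
\]
\end{lemma}

\emph{Proof: }
It suffices to treat an arbitrary sequence of probability measures $\lambda_n$.
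With $O=W^TW'$, the covariances of $H_\ell$ and $\Lambda_\ell$ are $\xi(O)/n$ and
$\zeta(O)/n$, where
\[
\xi(O)=\ell_c\ell_{c'}B(\|c\|^2+\|c'\|^2-2c^TOc'),\qquad
\zeta(O)=\ell_c\ell_{c'}\big[k(\|c-c'\|^2)\,c^TOc'\big].
\]
The function $\xi$ is smooth on the set $\|O\|\le1$, and $\zeta=D\xi(I)$.
Expanding the exponential in $B$ gives
\[
\xi(O)=\int\sum_{p\ge0}\frac{a^p}{p!}\ip{\chi_{a,p}}{O^{\otimes p}\chi_{a,p}}
\,\nu(da),\qquad
\chi_{a,p}=\ell\big(e^{-a\|c\|^2/2}c^{\otimes p}\big).
\]
If $O$ is symmetric, then in its eigenbasis this is a power series in the
eigenvalues $o_i\in[-1,1]$ with nonnegative coefficients. Induction from
$(1-u)(1-v)\ge0$ gives $1-o_{i_1}\cdots o_{i_p}\le\sum_l(1-o_{i_l})$. Hence
$\xi(I)-\xi(O)\le\zeta(I-O)$ for symmetric $O$. Applying this to $(O+O^T)/2$, we
obtain
\begin{equation}\label{asym}
\xi(I)-\xi(O)-\zeta(I-O)\le C\|O-O^T\|\qquad\text{whenever }\|O\|\le1.
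\end{equation}

Take $V$, $G$ and $X$ independent, and for $s\in[0,1]$ let
\[
F(s)=\frac1n\E\log\int
\exp\big(n\sqrt s\,H_\ell+n\sqrt{1-s}\,\Lambda_\ell+X\big)\,d\lambda_n.
\]
By Jensen's inequality, removing $X$ changes $F(s)$ by $O(n^{-1/4})$. By Gaussian
integration by parts, $2F'(s)$ is the expectation of the left side of
(\ref{asym}) for two independent samples from the corresponding Gibbs measure.
Lemma~\ref{L.pan} and dominated convergence give $F(1)\le F(0)+o(1)$.
\hfill$\Box$

\subsection{The field on subspaces of fixed dimension}

For a linear map $J:\mathcal K_E\to E$ with $\|J\|\le1$, define on $E$
\[
p(x)=\|(I-J^*J)^{1/2}\phi(x)\|,\qquad q(x)=\|(I-JJ^*)^{1/2}x\|.
\]
These measure how far $J$ and $J^*$ are from preserving the lengths of $\phi(x)$
and $x$.

\begin{lemma}\label{L.sec}
Fix $d$, $R$ and $\epsilon>0$. W.h.p., for every $d$-dimensional subspace
$E\subset\R^n$ there is a linear map $J:\mathcal K_E\to E$ with $\|J\|\le1$ such
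that for all $x\in E$ with $\|x\|\le R$:
\begin{enumerate}
\item[(a)] the function $V(x)-\ip{x}{J\phi(x)}$ on $E$ and its first two
derivatives have norm at most $\epsilon$;
\item[(b)] $p(x)\le r\,q(x)+\|P_E^\perp\nabla V(x)\|+\epsilon$.
\end{enumerate}
\end{lemma}

\emph{Proof: }
We split $V$ into many small independent pieces and, in the manner of Lindeberg,
replace them one at a time by linear fields. Part (b) is a lower bound on a
gradient, of the kind given in simpler settings by Gordon's min-max
theorem~\cite{Gordon}.

\emph{Step 1: reduction to finitely many points.}
Fix $c_1,\ldots,c_N\in\R^d$. Let $\mathcal D\subset\R^{2N}$ be the set of
$(v_i,s_i)_{i\le N}$ for which some $J:\mathcal K_{\R^d}\to\R^d$ with $\|J\|\le1$
satisfies
\[
v_i=\ip{c_i}{J\phi(c_i)},\qquad s_i\ge p(c_i)-rq(c_i),\qquad i=1,\ldots,N.
\]
Write $P_U^\perp=I-UU^T$. We will prove that
\begin{equation}\label{claim}
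\max_{U\in\mathcal S_d}\operatorname{dist}
\Big(\big(V(Uc_i),\|P_U^\perp\nabla V(Uc_i)\|\big)_{i\le N},\,\mathcal D\Big)\to0
\quad\text{in probability.}
\end{equation}
This implies the lemma. Indeed, identify $E$ with $\R^d$ by some $U$, and let the
$c_i$ be a fine net of the ball of radius $R+1$. By Lemma~\ref{L.der}, w.h.p.\ the
function in (a) has $C^3$ norm at most $C$ on this ball, and all terms in (b) are
$C$-Lipschitz, with $C$ independent of $U$, $J$ and the net. So (b) extends from
the net, and the function in (a) is uniformly small. Its first two derivatives
are then small on the ball of radius $R$, by interpolation between the $C^0$ and
$C^3$ norms.

\emph{Step 2: the intermediate fields.}
Fix $\eta\in(0,1)$, $\gamma>1$ and a large integer $M$, and let $\delta=M^{-1/2}$.
In Steps 2 and 3, constants may depend on $\eta$, $\gamma$ and the $c_i$, but not
on $M$. Let $\Phi$ be a mollification of
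$\min\{1,\operatorname{dist}(\cdot,\mathcal D)\}$ which differs from it by at most
$\eta$. Let $\sigma(g)=(\eta^2+\|g\|^2)^{1/2}$. For
$z=(v_i,g_i,w_i)_{i\le N}\in(\R\times\R^n\times\R)^N$ put
\[
\Psi(z)=\Phi\big((v_i,\,\sigma(g_i)+w_i)_{i\le N}\big).
\]
Then $\|\nabla\Phi\|\le1$, and the first three derivatives of $\Psi$ are bounded
independently of $n$.

Regard $\R^d$ as the first factor of $\R^{d+N}=\R^d\times\R^N$. Consider the
compact set of parameters $(\pi_i,\pi_i',\vartheta_i)_{i\le N}$, where
$\pi_i,\pi_i'\in[-1,1]$ and $\vartheta_i$ lies in the unit ball of
$\{0\}\times\R^N$. Partition it into finitely many Borel cells of diameter at most
$\delta^2$ and choose a representative of each cell. Let $\Theta$ be the finite set
of the tuples $\vartheta=(\vartheta_i)$ of these representatives. Give
$\Omega=\mathcal S_d\times\Theta^M$ the uniform probability measure, write its
points as $\omega=(U,\theta^1,\ldots,\theta^M)$, and define the soft maximum
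\[
\mathcal L(\varphi)=\frac1{\gamma n}\log\int_\Omega e^{\gamma n\varphi(\omega)}d\omega .
\]
For $j\le M$, let $V_j$ be copies of $V$ and let $G_j$ be Gaussian embeddings of
$\mathcal K_{\R^{d+N}}$, all independent. Define
\begin{align*}
u_j(\omega)&=\big(V_j(Uc_i),\ P_U^\perp\nabla V_j(Uc_i),\ 0\big)_{i\le N},\\
\hat u_j(\omega)&=\big(\ip{Uc_i}{G_j\phi(c_i)},\ P_U^\perp G_j\phi(c_i),\
\ip{Uc_i}{G_jD\phi(c_i)\theta^j_i}\big)_{i\le N},\\
z_j&=\delta(\hat u_1+\cdots+\hat u_j+u_{j+1}+\cdots+u_M),\qquad
F_j=\E\,\mathcal L(\Psi(z_j)).
\end{align*}

\emph{Step 3: one replacement.} We show that
\begin{equation}\label{step}
F_{j-1}\le F_j+C\delta^{5/2}+o(1).
\end{equation}
Condition on everything except $V_j$ and $G_j$. All estimates below are uniform in
this conditioning. The function $z=z_{j-1}-\delta u_j=z_j-\delta\hat u_j$ is now
deterministic and does not depend on $\theta^j$. Let $S$ be the sum of $1$, the
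$C^1$ norm of $V_j$ on the ball of radius $\max_i\|c_i\|$, and the norm of $G_j$ on
the finite-dimensional span of the $\phi(c_i)$ and the ranges of the $D\phi(c_i)$.
Its moments are bounded in $n$, and $\|u_j\|,\|\hat u_j\|\le CS$ on $\Omega$.

Let $u$ be $u_j$ or $\hat u_j$, and put $Y=\frac12D^2\Psi(z)[u,u]$. Then
\[
\Psi(z+\delta u)=\Psi(z)+\delta D\Psi(z)u+\delta^2Y+O(\delta^3S^3).
\]
We first replace $Y$ by its mean. Let $\bar Y=Y-\E Y$. For each $\omega$, the
vector $u(\omega)$ is centered Gaussian, of dimension $O(n)$, with covariance at
most $CI/n$. Diagonalizing the quadratic form gives
$\E\exp(\pm\sqrt\delta\,n\bar Y(\omega))\le e^{C\delta n}$ for small $\delta$.
For $s\in[0,1]$ let
\[
\varphi_s=\Psi(z)+\delta D\Psi(z)u+\delta^2\E Y+s\delta^2\bar Y .
\]
Let $\lambda_s$ and $\lambda$ be the probability measures on $\Omega$ with densities
proportional to $e^{\gamma n\varphi_s}$ and $e^{\gamma n\Psi(z)}$. The measure
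$\lambda$ is deterministic, and $\log(d\lambda_s/d\lambda)\le C\delta nS^2$. The
entropy inequality and Jensen's inequality give
\[
\pm\sqrt\delta\,n\,\E\int\bar Y\,d\lambda_s\le C\delta n\,\E S^2
+\log\int\E e^{\pm\sqrt\delta\,n\bar Y}d\lambda\le C\delta n.
\]
Since $\frac{d}{ds}\mathcal L(\varphi_s)=\delta^2\int\bar Y\,d\lambda_s$, the
replacement changes $\E\mathcal L$ by $O(\delta^{5/2})$.

For fixed $\omega$, the $\R^n$-valued components of $u_j$ and $\hat u_j$ have the
same covariances $k(\|c_i-c_l\|^2)P_U^\perp/n$, and the $2N$ scalar components have
variance $O(1/n)$. So the two values of $\E Y$ differ by $O(n^{-1/2})$. Therefore,
for both choices of $u$,
\begin{equation}\label{lin}
\E\mathcal L(\Psi(z+\delta u))
=\E\mathcal L(\varphi+\delta D\Psi(z)u)+O(\delta^{5/2})+o(1),
\end{equation}
with one deterministic function $\varphi$ which does not depend on $\theta^j$.

It remains to compare the linear terms. Write $z(\omega)=(v_i,g_i,w_i)$ and let
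$(\pi_i,\pi_i')$ be the components of $\nabla\Phi$ at the corresponding point. The
vectors $\nabla\sigma(g_i)=g_i/\sigma(g_i)$ are orthogonal to the columns of $U$ and
have norm at most one. Complete $U$ measurably to $W=[U,U']\in\mathcal S_{d+N}$ so
that $\nabla\sigma(g_i)=W\vartheta_i$ with $\vartheta_i\in\{0\}\times\R^N$. None of
these objects depends on $\theta^j$. For the functional
$\ell(g)=\sum_i(\pi_ig(c_i)+\pi_i'\ip{\vartheta_i}{\nabla g(c_i)})$, the chain and
product rules give
\begin{equation}\label{match}
D\Psi(z)u_j=H_\ell(W),\qquad
D\Psi(z)\hat u_j=\Lambda_\ell(W)+O(S\|\theta^j-\vartheta\|),
\end{equation}
where $H_\ell$ and $\Lambda_\ell$ are built from $V_j$ and $G_j$.

For a cell $a$, let $\ell_a$ and $\vartheta^a$ correspond to its representative. Let
$\mathcal L_a$ be $\mathcal L$ with the integral restricted to those $\omega$ whose
parameters lie in $a$; cells of measure zero are omitted. The variable
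$\mathcal L_a(\varphi+\delta H_{\ell_a}(W))$ has variance $O(1/n)$ by the Gaussian
Poincar\'e inequality, and the number of cells does not depend on $n$. Hence
\begin{align*}
\E\mathcal L(\varphi+\delta D\Psi(z)u_j)
&\le\max_a\E\mathcal L_a(\varphi+\delta H_{\ell_a}(W))+C\delta^3+o(1)\\
&\le\max_a\E\mathcal L_a(\varphi+\delta\Lambda_{\ell_a}(W))+C\delta^3+o(1)\\
&\le\E\mathcal L(\varphi+\delta D\Psi(z)\hat u_j)+C\delta^3+o(1).
\end{align*}
The second line is Lemma~\ref{L.cmp} for the functional $\gamma\delta\ell_a$ and the
image under $\omega\mapsto W$ of the restricted measure
$e^{\gamma n\varphi}d\omega$. For the third line, restrict the integral further to
$\theta^j=\vartheta^a$, which costs $(\gamma n)^{-1}\log|\Theta|$. Then use
(\ref{match}) and enlarge the domain to $\Omega$. Together with (\ref{lin}), this
proves (\ref{step}).

\emph{Step 4: the two ends.}
The field $\delta\sum_jV_j$ has the law of $V$. The function $\Psi(z_0)$ depends only
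on $U$, and its Lipschitz constant has bounded mean by Lemma~\ref{L.der}. A ball of
radius $1/\gamma$ in $\mathcal S_d$ has measure at least $(C\gamma)^{-nd}$. So if
$\Gamma_n$ denotes the maximum in (\ref{claim}), then
\[
\E\min\{1,\Gamma_n\}\le F_0+C'\eta+C'\gamma^{-1}(1+\log\gamma),
\]
where $C'$ does not depend on $\eta$, $\gamma$ or $M$.

At the other end, $G=\delta\sum_jG_j$ is a Gaussian embedding, and $z_M$ has the
components
\[
v_i=\ip{Uc_i}{G\phi(c_i)},\quad g_i=P_U^\perp G\phi(c_i),\quad
w_i=\ip{Uc_i}{\tilde g_i},\qquad
\tilde g_i=\delta\sum_jG_jD\phi(c_i)\theta_i^j.
\]
Let $\mathcal K_0$ be the span of the $\phi(c_l)$. By (\ref{phi2}), the vector
$D\phi(c_i)\theta_i^j$ is orthogonal to $\mathcal K_0$, because
$\theta_i^j\perp c_i-c_l$. By (\ref{phi1}), its norm is at most $r$. The law of large
numbers therefore gives an isometry $I_0:\mathcal K_0\to\R^n$ such that, in
probability and simultaneously for the finitely many values of $(\theta^j)$,
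\[
\|G|_{\mathcal K_0}-I_0\|=o(1),\qquad \|I_0^*\tilde g_i\|=o(1),\qquad
\|\tilde g_i\|\le r+o(1).
\]
Given $U$, let $J=U^TI_0$ on $\mathcal K_0$ and $J=0$ on its orthogonal complement.
Uniformly on $\Omega$,
\[
v_i=\ip{c_i}{J\phi(c_i)}+o(1),\qquad \|g_i\|=p(c_i)+o(1),
\]
and $|w_i|\le r\|(I-I_0I_0^*)Uc_i\|+o(1)=rq(c_i)+o(1)$. Thus
$(v_i,\sigma(g_i)+w_i)_i$ is within $o(1)$ of $\mathcal D$. As $\Psi$ is bounded,
$F_M\le\eta+o(1)$. Summing (\ref{step}) gives $F_0\le\eta+C\sqrt\delta+o(1)$. Letting
$n\to\infty$, then $M\to\infty$, and finally $\gamma\to\infty$ and $\eta\to0$, we obtain
(\ref{claim}).
\hfill$\Box$

\subsection{Global convergence of (\ref{HB}) with the parameters (\ref{par})}

For fixed $d$ and $R$, Lemma~\ref{L.sec} holds w.h.p.\ with some
$\epsilon=\epsilon_n\to0$. In this subsection we work on that event and on the events
of Lemma~\ref{L.der}. The terms $o(1)$ are uniform over the subspaces and over the
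points of norm at most $R$.

Given $E$ and $J$, identify $E$ with $E\oplus0\subset E\oplus\mathcal K_E$ and define
\[
T(x)=\big(J\phi(x),\,(I-J^*J)^{1/2}\phi(x)\big),\qquad x\in E.
\]
This is $\phi$ followed by a linear isometry, so $T$ satisfies (\ref{phi1}). In
particular, it is $r$-Lipschitz. The quantity $\|x\|^2-2\ip{x}{J\phi(y)}+k_0$ can be
written in three ways:
\begin{equation}\label{three}
\|x-T(y)\|^2=\|x-J\phi(y)\|^2+p(y)^2=\|J^*x-\phi(y)\|^2+q(x)^2 .
\end{equation}
Lemma~\ref{L.sec}(a) says that on $E$, together with two derivatives,
\begin{equation}\label{ls}
f(x)=\tfrac12\|x-T(x)\|^2-\tfrac12k_0+o(1).
\end{equation}
The next lemma shows that $\|x_t-T(x_{t-1})\|$ acts as a Lyapunov function.

\begin{lemma}\label{L.lyap}
If three consecutive iterates of (\ref{it}) lie in $E$ and have norm at most $R$, then
\[
\|x_{t+1}-T(x_t)\|\le r\|x_t-T(x_{t-1})\|+o(1).
\]
\end{lemma}

\emph{Proof: }
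By (\ref{it}), $\nabla V(x_t)\in E$. So Lemma~\ref{L.sec} gives
$p(x_t)\le rq(x_t)+o(1)$ and
$\nabla V(x_t)=J\phi(x_t)+D\phi(x_t)^*J^*x_t+o(1)$. Substituting this and
(\ref{phi2}) into (\ref{it}) yields
\[
x_{t+1}-J\phi(x_t)=D\phi(x_t)^*\big(J^*x_t-\phi(x_{t-1})\big)+o(1).
\]
Since $\|D\phi\|=r$, the two identities in (\ref{three}) give
\[
\|x_{t+1}-T(x_t)\|^2\le r^2\|J^*x_t-\phi(x_{t-1})\|^2+r^2q(x_t)^2+o(1)
=r^2\|x_t-T(x_{t-1})\|^2+o(1).
\]
\hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{T1}: }
\emph{Step 1: critical points.}
By Lemma~\ref{L.der}(b) with $\eta=1/2$, the function $f$ is coercive and all its
critical points lie in a ball of fixed radius. A critical point $x$ is a constant
trajectory of (\ref{it}). Since $r<1$, Lemma~\ref{L.lyap} gives
\begin{equation}\label{fix}
\|x-T(x)\|=o(1)
\end{equation}
for every $E$ of the given dimension which contains $x$. In particular
$\|x\|^2=k_0+o(1)$. If $E$ also contains a unit vector $v$, then (\ref{ls}) and
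(\ref{fix}) give
\begin{equation}\label{hess}
v^T\nabla^2f(x)v=\|v-DT(x)v\|^2+o(1)\in[(1-r)^2-o(1),\,(1+r)^2+o(1)].
\end{equation}
If $E$ contains two critical points $x,x'$, then $\|x-x'\|\le r\|x-x'\|+o(1)$, so
$\|x-x'\|=o(1)$. By (\ref{hess}) and the bound on $D^3V$, the function $f$ is strongly
convex on a ball of fixed radius around $x$. Hence $x=x'$, and the global minimizer
$x^*$ is the only critical point.

\emph{Step 2: a finite horizon.}
Fix $\rho_1\in(r,\rho)$ and $K$ with $(2K+1)\rho_1^{K-1}\le\rho^{K-1}$. We show that
(\ref{bound}) holds with $\rho_1$ in place of $\rho$ for all initial conditions and
$1\le t\le K$. Write $\tilde x_t=x_t-x^*$ and
$\Delta=\|\tilde x_0\|+\|\tilde x_{-1}\|$. For a small constant $c=c(r,\rho_1,K)\le1$
it suffices to prove
\begin{equation}\label{goal}
\|\tilde x_t\|\le(t+1)r^t\|\tilde x_0\|+tr^{t+1}\|\tilde x_{-1}\|+c\Delta,
\qquad 1\le t\le K.
\end{equation}
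We consider large, small and intermediate $\Delta$ in turn.

Lemma~\ref{L.der}(b) with $\eta=c/2$ and the bound on the momentum term give
$\|x_{t+1}\|\le C+\frac c2\|x_t\|$. Hence $\|\tilde x_t\|\le C+c\Delta/2$ for $t\ge1$.
This proves (\ref{goal}) when $\Delta$ exceeds a constant $\Delta_1$. It also shows that
trajectories with $\Delta\le\Delta_1$ stay in a ball of fixed radius $R$.

By (\ref{hess}), $(1+r^2)I-\nabla^2f(x^*)=2rA+o(1)$ for a symmetric matrix $A$ with
$\|A\|\le1$. Near $x^*$ the iteration is
\[
\tilde x_{t+1}=2rA\tilde x_t-r^2\tilde x_{t-1}+o(1)\|\tilde x_t\|
+O(\|\tilde x_t\|^2+\|\tilde x_{t-1}\|^2),
\]
with constants independent of $n$. Without the last two terms its solution is
$r^t\mathsf U_t(A)\tilde x_0-r^{t+1}\mathsf U_{t-1}(A)\tilde x_{-1}$, where
$\mathsf U_t$ is the Chebyshev polynomial of the second kind and
$\|\mathsf U_t(A)\|\le t+1$. Over $K$ steps the last two terms contribute
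$o(1)\Delta+O(\Delta^2)$. This proves (\ref{goal}) when $\Delta$ is below a constant
$\Delta_0>0$.

Now let $\Delta_0\le\Delta\le\Delta_1$. Take a subspace $E$ of dimension $K+3$ which
contains $x^*,x_{-1},\ldots,x_K$. By (\ref{fix}),
$\|x_0-T(x_{-1})\|\le\|\tilde x_0\|+r\|\tilde x_{-1}\|+o(1)$. Lemma~\ref{L.lyap} and
(\ref{fix}) then give, for $1\le t\le K$,
\[
\|\tilde x_t\|\le\|T(x_{t-1})-T(x^*)\|+\|x_t-T(x_{t-1})\|+o(1)
\le r\|\tilde x_{t-1}\|+r^t\big(\|\tilde x_0\|+r\|\tilde x_{-1}\|\big)+o(1).
\]
Solving this recursion gives (\ref{goal}) with $o(1)$ in place of $c\Delta$. For large
$n$ this term is at most $c\Delta_0$.

\emph{Step 3: all times.}
Let $a_t=\|\tilde x_t\|+\rho\|\tilde x_{t-1}\|$. Step 2 gives
$\|\tilde x_t\|\le(t+1)\rho_1^ta_0$ for $0\le t\le K$, so
$a_K\le(2K+1)\rho\rho_1^{K-1}a_0\le\rho^Ka_0$. The method is time-invariant and Step 2
covers all initial conditions, so $a_{jK}\le\rho^{jK}a_0$ for all $j$. If $t=jK+i$ with
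$j\ge1$ and $0\le i<K$, then $\|\tilde x_t\|\le(i+1)\rho^ta_0\le t\rho^ta_0$, which
implies (\ref{bound}). Step 2 covers $t<K$.
\hfill$\Box$

\section{Comparison with all first-order methods and the corresponding convergence factor}

Since $f$ has a special structure, one might expect a method with more memory, or one
which uses function values, to be substantially faster. This does not happen. Define
\begin{equation}\label{rec}
e_0=\underline e_0=k_0,\qquad e_{t+1}=h(e_t),\qquad
\underline e_{t+1}=\tfrac12h(2\underline e_t).
\end{equation}

\begin{theorem}\label{T2}
Let Assumption~\ref{A} hold, fix $t\ge0$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] The method (\ref{HB}), (\ref{par}) with $x_{-1}=x_0=0$ satisfies
$\|x_t-x^*\|^2\to e_t$ in probability.
\item[(b)] For every first-order method in the sense of Definition~\ref{D} and every
$\epsilon>0$, w.h.p.\ $\|y_t-x^*\|^2\ge\underline e_t-\epsilon$.
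\end{enumerate}
The sequences (\ref{rec}) satisfy $e_t/2\le\underline e_t\le e_t$ for all $t$, and
$e_t^{1/(2t)}\to r_{\rm P}$ as $t\to\infty$.
\end{theorem}

For the lower bound we give the method more information than it asks for. We reveal $V$
and $\nabla V$ on the whole span of its queries, which makes nearly coincident or very
distant queries harmless. Given the points $y_j$ of a first-order method, choose
subspaces $E_0\subset E_1\subset\cdots$ such that $\dim E_j=j+1$, $y_j\in E_j$, and $E_j$
is a Borel function of $y_0,\ldots,y_j$. Write $P_j=P_{E_j}$, $\Pi_j=\Pi_{E_j}$ and
$\Pi_{-1}=0$. From now on $o(1)$ denotes terms which tend to zero in probability.

\begin{lemma}\label{L.info}
Fix $s$ and $R$. There are random maps $Z_j:\R^n\to E_j^\perp$, $0\le j\le s$, such that
uniformly over $x\in E_s$ with $\|x\|\le R$,
\[
V(x)=\Big\langle x,\sum_{i\le s}Z_i(x)\Big\rangle+o(1),\qquad
\Big\|\sum_{i\le j}Z_i(x)\Big\|=\|\Pi_j\phi(x)\|+o(1).
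\]
\end{lemma}

\emph{Proof: }
Let $\mathcal G_{-1}$ be generated by the seed, and let $\mathcal G_j$ be generated by
$\mathcal G_{j-1}$ and the restriction of $(V,\nabla V)$ to $E_j$. Since $E_j$ is
$\mathcal G_{j-1}$-measurable, induction on $j$ shows that the Gaussian conditioning
formulas apply as if the subspaces were fixed, as in~\cite{Bolt,BD}.

Let $(b_l)$ be an orthonormal basis of $E_j^\perp$. For a fixed subspace $E_j$, the normal
derivatives $N_l(y)=\partial_{b_l}V(y)$, $y\in E_j$, are independent of each other and of
$V|_{E_j}$. They satisfy
\[
\E N_l(y)N_l(y')=\tfrac1n\ip{\phi(y)}{\phi(y')},\qquad
\E V(x)N_l(y)=\tfrac1n\ip{x}{b_l}\ip{\phi(x)}{\phi(y)}.
\]
Extend $\phi(y)\mapsto N_l(y)$ linearly to a process $N_l[\psi]$,
$\psi\in\mathcal K_{E_j}$. The $L^2$ projection of $V(x)$ onto the span of $N_l$ is
$\ip{x}{b_l}N_l[\Pi_j\phi(x)]$. The information revealed before stage $j$ consists of the
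restrictions of the $N_l$ to $E_{j-1}$ and of linear functionals of $V|_{E_j}$. Therefore
\begin{equation}\label{mart}
\E[V(x)|\mathcal G_j]-\E[V(x)|\mathcal G_{j-1}]=A_j(x)+\ip{x}{Z_j(x)},\qquad
Z_j(x)=\sum_lN_l[(\Pi_j-\Pi_{j-1})\phi(x)]\,b_l,
\end{equation}
where $A_j(x)$ is the projection of $V(x)$ onto a subspace of the span of $V|_{E_j}$. Given
$\mathcal G_{j-1}$, the fields $A_j$ and $Z_j$ are centered Gaussian, and the $n-j-1$
coordinates of $Z_j$ are independent and identically distributed.

The fields $A_j$ and $Z_i$, $i\le j$, depend on $x$ only through $P_jx$ and
$\|P_j^\perp x\|$. So it suffices to control them on a ball in a subspace of dimension
$j+2$. Given $\mathcal G_{j-1}$, the field $A_j$, each coordinate of $Z_j$, and their
derivatives of any fixed order have variance $O(1/n)$ there. The Sobolev inequality shows
that $\sup|A_j|=o(1)$ and that the $C^1$ norm of $Z_j$ is bounded in probability. The
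conditional law of large numbers on a finite net now gives, uniformly over $\|x\|\le R$,
\[
\|Z_j(x)\|^2=\|(\Pi_j-\Pi_{j-1})\phi(x)\|^2+o(1),\qquad
\ip{Z_j(x)}{Z_i(x)}=o(1)\quad(i<j).
\]
These relations give the second claim. The first follows by summing (\ref{mart}), since
$\E[V(\cdot)|\mathcal G_s]=V$ on $E_s$.
\hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{T2}: }
(a) Take $E$ containing $x^*,x_0,\ldots,x_{t+1}$; these points are bounded w.h.p. Since
$x_1=\nabla V(0)\in E$ and $q(0)=0$, Lemma~\ref{L.sec} gives $x_1=J\phi(0)+o(1)$ and
$p(0)=o(1)$. Thus $x_1=T(x_0)+o(1)$. By Lemma~\ref{L.lyap},
\begin{equation}\label{picard}
x_{j+1}=T(x_j)+o(1),\qquad 0\le j\le t.
\end{equation}
With (\ref{fix}) and (\ref{phi1}), this gives
$\|x_{j+1}-x^*\|^2=h(\|x_j-x^*\|^2)+o(1)$, while $\|x_0-x^*\|^2=k_0+o(1)$.

(b) Fix $K$. After the given method has produced $y_t$, continue it by generating the
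points $x_0,\ldots,x_K$ of part (a). Apply Lemma~\ref{L.info} with $s=t+K+1$ at the point
$x=x_K\in E_s$, and let $Z=\sum_{i\le s}Z_i(x)$. Since $\Pi_s\phi(x)=\phi(x)$, we have
$\|Z\|^2=k_0+o(1)$. By (\ref{ls}), (\ref{fix}) and part (a),
\[
\|x-Z\|^2=2f(x)+k_0+o(1)=\|x-T(x)\|^2+o(1)\le4e_K+o(1).
\]
For $i\ge j$ we have $P_jZ_i=0$. Hence
$\|P_jx\|\le\|\Pi_{j-1}\phi(x)\|+2\sqrt{e_K}+o(1)$. Replacing $x$ by $x^*$ costs at most
another $2\sqrt{e_K}+o(1)$. The subspaces $E_0,\ldots,E_t$ do not depend on $K$, and
$e_K\le r^{2K}k_0\to0$. We conclude that
\begin{equation}\label{info}
\|P_jx^*\|\le\|\Pi_{j-1}\phi(x^*)\|+o(1),\qquad 0\le j\le t.
\end{equation}

Let $d_j=\|P_j^\perp x^*\|$. With $(b_l)$ an orthonormal basis of $E_j^\perp$, the points
$x^{(l)}=P_jx^*+d_jb_l$ are at the same distance as $x^*$ from every point of $E_j$. So
$\Pi_j\phi(x^{(l)})=\Pi_j\phi(x^*)$. Their mutual squared distances equal $2d_j^2$, and
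averaging over $l$ gives
\[
\|\Pi_j\phi(x^*)\|^2\le\Big\|\frac1{n-j-1}\sum_l\phi(x^{(l)})\Big\|^2
\le k(2d_j^2)+\frac{k_0}{n-j-1}.
\]
Together with (\ref{info}) and $\|x^*\|^2=k_0+o(1)$, this yields
\[
d_0^2\ge k_0-o(1),\qquad
d_{j+1}^2\ge k_0-k(2d_j^2)-o(1)=\tfrac12h(2d_j^2)-o(1)\quad(j<t).
\]
Since $h$ is continuous and increasing and $y_t\in E_t$, we get
$\|y_t-x^*\|^2\ge d_t^2\ge\underline e_t-o(1)$.

Finally, $2\underline e_t$ and $e_t$ are the $t$-th iterates of $h$ at $2k_0$ and $k_0$. The
iterated map is increasing, concave and vanishes at zero, so
$e_t\le2\underline e_t\le2e_t$. Since $e_t\to0$, we have $e_{t+1}/e_t\to h'(0)=r^2$.
\hfill$\Box$

\begin{remark}
Theorem~\ref{T1} does not extend to $r>1$. The proof of (\ref{picard}) does not use $r<1$,
so for every $r$ the trajectory from the origin satisfies $\|x_{t+1}-x_t\|^2\to e_t$ in
probability. If $r>1$, then $e_t$ tends to the positive fixed point of $h$. Since the
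minimizer is bounded w.h.p., the bound (\ref{bound}) fails w.h.p.\ for each $\rho<1$.
\hfill$\blacksquare$
\end{remark}

\begin{example}
Let $\mu=9$ and $B(s)=\frac49e^{-s/2}$. Then $r=\frac23$, $m=1$ and $L=25$, which are the
constants of the counterexample in~\cite{LRP} revisited in~\cite{UPS}. The limiting spectrum
of the Hessian at the origin is $[-3,21]$. The method is
\[
x_{t+1}=x_t-\tfrac19\nabla f(x_t)+\tfrac49e^{-\|x_t-x_{t-1}\|^2/2}(x_t-x_{t-1}).
\]
By Theorem~\ref{T1}, w.h.p.\ every trajectory converges with $R$-factor at most
$\frac23+o(1)$, whereas the best local factor of the gradient method with a constant step is
$\frac{12}{13}+o(1)$. For $t=1,2,3$, the limiting squared errors from the origin are
$e_t\approx0.177,\,0.075,\,0.033$. The lower bounds for all first-order methods are
$\underline e_t\approx0.159,\,0.066,\,0.028$.
\end{example}

\section{Conclusions and Future Work}

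On the Gaussian non-convex functions of Assumption~\ref{A}, in high dimension, global
convergence and Polyak's rate are compatible at every condition number. It suffices to reduce
the momentum after long steps according to (\ref{par}). For each fixed number of gradient
evaluations, the resulting method started at the origin is also optimal among first-order
methods up to a factor $\sqrt2$ in the distance to the minimizer.

Our results are limits as $n\to\infty$ with $B$ fixed, and we do not estimate how large $n$ must
be. They do not decide when the constant momentum $\beta_{\rm P}$ is globally convergent on this
class. It would also be useful to treat anisotropic or non-Gaussian functions, and to estimate
the function $\beta$ from observed gradients.

\end{document}
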